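\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Exact Superresolution of Sparse Peaks\\ on a Fixed Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether off-grid peaks can be deconvolved exactly by one finite convex problem, on a grid chosen before the data are seen. We keep the $\ell_1$ formulation, couple neighbouring grid coefficients by three-dimensional second-order cone constraints, and read off each peak as a centroid. For band-limited kernels in any dimension, and for all data whose dual certificate is non-degenerate with a prescribed margin, this returns a minimizer of the continuum total variation problem with no discretization error. The number of cones is $O(m^2)$, where $m$ is the number of Fourier coefficients and the constant depends on the dimension and the margin. In particular, a single such program recovers from noiseless low-pass data every real signal whose peaks are separated by a large enough multiple of the resolution length. We prove that the order $m^2$ is optimal among all second-order cone formulations that reproduce the total variation of these signals. For analytic kernels such as the Gaussian, with a positive regularization parameter and non-degenerate data, the error of the same scheme decays exponentially in the number of grid points per axis.
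\end{abstract}

\section{Introduction}

\subsection{Off-grid peaks and fixed grids}
In microscopy, astronomy and spectral analysis one observes a blurred version of a signal
\begin{equation}\label{eq:signal}
\mu_0=\sum_{l=1}^L\gamma_l\delta_{\xi_l},\qquad \gamma_l\in\R\setminus\{0\},\quad \xi_l\in\Omega ,
\end{equation}
and wants the positions and amplitudes of its peaks. Here $\Omega$ is the cube $[0,1]^d$ or the torus $\R^d/\mathbb Z^d$. We write the blur as $A\mu=\int_\Omega g\,d\mu$, where $g$ is a continuous map from $\Omega$ into a real Hilbert space $\Y$. For convolution with a kernel $G$, the vector $g(x)$ is $G(\cdot-x)$ or a list of its samples. Given data $f\in\Y$, the standard convex model is
\begin{equation}\label{eq:P}
\min_{\mu}\ J(\mu):=\tfrac12\|A\mu-f\|^2+\lambda\|\mu\|_{TV}
\end{equation}
over real Radon measures. For $\lambda=0$ we understand \eqref{eq:P} as the minimization of $\|\mu\|_{TV}$ subject to $A\mu=f$.

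In practice $\mu$ is often restricted to a grid, which turns \eqref{eq:P} into an $\ell_1$ problem. A peak then splits over nearby nodes. Koulouri, Heins and Burger \cite{KHB} observed that the way in which it splits reveals where it lies. For an isolated peak they derived linear equations that give the position from the neighbouring coefficients, up to second order in the grid size. They combined these equations with adaptive refinement. Their observation leads to three questions.
\begin{itemize}
\item Is there a convex problem on a fixed grid whose coefficients give the off-grid minimizer of \eqref{eq:P} \emph{exactly}, for many interacting peaks and in any dimension?
\item How large must such a problem be?
\item When no finite problem can be exact, how quickly can the error be made to decay without adapting the grid?
\end{itemize}

\subsection{Related works}
Problem \eqref{eq:P} was studied in \cite{DG,BP,CFG}. Non-degenerate certificates and their role in support stability are treated in \cite{DP1,PKP}. The splitting of peaks on thin one-dimensional grids is analysed in \cite{DP2}. Continuous basis pursuit \cite{ETS} and the super-resolved Lasso \cite{PP} add first-order Taylor terms at the nodes. The latter finds the correct number of peaks under separation and small-shift assumptions, but both methods retain a discretization error. A finite $\ell_1$ problem is exact when the measurement functions are piecewise linear, because a minimizer can then be placed on the vertices \cite{FW}. Otherwise, high accuracy is usually obtained from a data-dependent sequence of problems, by conditional gradient steps with non-convex corrections \cite{BP,DDPS} or by adaptive refinement \cite{KHB,FGW}.

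For Fourier data in one dimension, \eqref{eq:P} is equivalent to a semidefinite program with one large block \cite{CFG}. In higher dimensions one uses a hierarchy of semidefinite programs \cite{DGHL}. Such hierarchies converge finitely under second-order optimality conditions \cite{Nie}, but that theorem does not bound the level needed. Exponential rates under local conditions are given in \cite{BR}. Noiseless data can also be treated algebraically, and for positive peaks they admit explicit sum-of-squares certificates \cite{KPRO}. For $d\ge2$ we know of no earlier convex formulation of polynomial size that is exact for all separated signed signals.

Second-order cones might seem too weak for this purpose. By results of Fawzi \cite{Fawzi}, Averkov \cite{Averkov} and Saunderson \cite{Saunderson}, finitely many of them cannot represent even the univariate moment cone of degree four. Those obstructions concern all configurations of peaks at once. We show that they disappear for non-degenerate data with a fixed margin, where a quadratic lower bound on the size takes their place.

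Several of our tools are borrowed. Taylor's formula with a matrix remainder is used for convex sets by Helton and Nie \cite{HN} and near minimizers in \cite{BR}. A Jensen inequality for pseudo-moments is due to Lasserre \cite{Lasserre}. Positivity of Bernstein coefficients after degree elevation is P\'olya's theorem; see \cite{SH} for matrices. Decompositions of positive matrices along finitely many directions go back to Motzkin and Wasow \cite{MW}. Second-order cone substitutes for sums of squares appear in \cite{AM}, and cell-wise moments in \cite{HER}. Reading positions off local coefficients, and measuring the discretization error by a Bregman distance, follow \cite{KHB}.

\subsection{Contributions}
\subsubsection{Theoretical}
\begin{itemize}
\item For band-limited kernels with $m$ Fourier coefficients we construct a problem with $O(m^2)$ three-dimensional cones that is exact for all data with a prescribed non-degeneracy margin (Theorem~\ref{thm:band}). It covers noiseless low-pass recovery of all sufficiently separated real signals in every dimension.
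\item We prove that any fixed second-order cone program which reproduces the total variation of all separated signals needs of the order of $m^2$ cones, however many linear constraints it has. This follows from a lower bound for semidefinite programs with arbitrary block sizes (Theorem~\ref{thm:lower} and Corollary~\ref{cor:main}).
\item For $C^2$ kernels that are rational on each cell and for non-degenerate data, it suffices that the mesh separates the contact points of the certificate that have equal sign. The number of nodes and cones per cell must then be large enough, depending on the data (Theorem~\ref{thm:sep}).
\item For analytic kernels, $\lambda>0$ and non-degenerate data, accuracy $\varepsilon$ in the objective is reached with $O(\log^d(1/\varepsilon))$ unknowns per cell of a fixed mesh (Theorem~\ref{thm:analytic}).
\end{itemize}

\subsubsection{Practical}
The scheme consists of one convex solve followed by one centroid per cell and sign. Each cone involves $3^d$ neighbouring coefficients. For rational kernels the output comes with a computable test of exactness, which does not require knowing the margin (Proposition~\ref{prop:crit}).

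\section{Deconvolution of sparse peaks by conic optimization}

\subsection{Optimality conditions over the continuum}
A \emph{certificate} for $\mu$ is a function $\eta=\langle p,g(\cdot)\rangle$, with $p\in\Y$, such that
\begin{equation}\label{eq:cert}
|\eta|\le1\ \text{on }\Omega,\qquad \int\eta\,d\mu=\|\mu\|_{TV},\qquad f=A\mu+\lambda p .
\end{equation}
For $\lambda>0$ these are the first-order optimality conditions of \eqref{eq:P}. Expanding the square gives, for every measure $\nu$,
\begin{equation}\label{eq:bregman}
J(\nu)-J(\mu)=\tfrac12\|A(\nu-\mu)\|^2+\lambda\Big(\|\nu\|_{TV}-\int\eta\,d\nu\Big).
\end{equation}
The bracket is the Bregman distance from $\mu$ to $\nu$. For $\lambda=0$ and $A\nu=f$ it equals $\|\nu\|_{TV}-\|\mu\|_{TV}$. In both cases $\mu$ is a minimizer. Moreover, every minimizer has the image $A\mu$ and is concentrated on the contact set $\Xi=\{x:|\eta(x)|=1\}$.

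Throughout, $\sigma>0$ is a fixed length that stands for the width of the kernel.

\begin{defn}
Let $0<\kappa\le1$. The data $f$ are \emph{$\kappa$-non-degenerate} if some minimizer has a certificate for which $\Xi$ is a finite subset of the interior of $\Omega$ and
\begin{equation}\label{eq:growth}
1-|\eta(x)|\ge\kappa\min\{1,\dist(x,\Xi)^2/\sigma^2\}\qquad\text{for all }x\in\Omega .
\end{equation}
They are \emph{non-degenerate} if this holds for some $\kappa>0$.
\end{defn}

Section~\ref{sec:separated} verifies \eqref{eq:growth} for separated peaks, with $\kappa$ independent of their number.

\subsection{The constraints on one cell}
Let $\Q_n$ be the space of polynomials on $[-1,1]^d$ of degree at most $n$ in each variable, where $n\ge4$. Its Bernstein basis and the associated nodes are
\[
B^n_\alpha(t)=\prod_{j=1}^d\binom n{\alpha_j}\Big(\frac{1+t_j}2\Big)^{\alpha_j}\Big(\frac{1-t_j}2\Big)^{n-\alpha_j},\qquad
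t_\alpha=\Big(\frac{2\alpha_j}n-1\Big)_{j},
\]
for $\alpha\in\{0,\dots,n\}^d$. Write $q=\sum_\alpha b^n_\alpha(q)B^n_\alpha$. For affine $q$ one has $b^n_\alpha(q)=q(t_\alpha)$. An array $c=(c_\alpha)$ of nodal coefficients acts on $\Q_n$ by
\[
c[q]=\sum_\alpha c_\alpha b^n_\alpha(q).
\]

Given a finite set $V$ of unit vectors, let $\C$ be the cone of arrays with $c_\alpha\ge0$ and
\begin{equation}\label{eq:cone}
\begin{pmatrix}c[B^{n-2}_\beta]&c[B^{n-2}_\beta\,v\cdot t]\\ c[B^{n-2}_\beta\,v\cdot t]&c[B^{n-2}_\beta\,(v\cdot t)^2]\end{pmatrix}\succeq0,
\qquad\beta\in\{0,\dots,n-2\}^d,\ v\in V .
\end{equation}
Each of these conditions is a three-dimensional second-order cone constraint. It involves only the $c_\alpha$ with $\alpha\in\beta+\{0,1,2\}^d$. For $d=1$ the conditions read
\[
y_k^2\le y_{k-1}y_{k+1},\qquad y_k=c_k\Big/\binom nk .
\]
If $c[\cdot]$ is integration against a positive measure on the cube, then $c\in\C$.

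We define the centroid and the variance of $c\in\C$ by
\[
\tau(c)=\frac{\sum_\alpha c_\alpha t_\alpha}{\|c\|_1}\in[-1,1]^d,\qquad \var(c)=c\big[|t-\tau(c)|^2\big],
\]
with $\tau(0)=0$. Note that $c[1]=\|c\|_1$ and $c[t-\tau(c)]=0$.

We say that $V$ has \emph{resolution $K$} if every positive definite matrix with condition number at most $K$ is a nonnegative combination of the matrices $vv^T$, $v\in V$. We always assume that $V$ has resolution $K\ge3$.

\begin{lem}\label{lem:dir}
There is a set $V$ of resolution $K$ with at most $C_dK^{(d-1)/2}$ elements.
\end{lem}
\begin{proof}
Choose $V$ of this size so that every unit vector is within an angle $\vartheta$ of $V$, where $\tan^2\vartheta=1/(dK)$. Let $S$ be symmetric with eigenvalues $s_1\ge\dots\ge s_d$, and suppose $v^TSv\ge0$ on $V$. Then $s_1\ge0$. Testing with a $v$ close to the last eigenvector gives $s_d\ge-s_1/(dK)$. If $I\preceq Q\preceq KI$, it follows that $\tr(SQ)\ge s_1-(d-1)s_1/d\ge0$. Farkas' lemma finishes the proof.
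\end{proof}

Let $\|q\|_*$ be the sum of the absolute values of the monomial coefficients of $q$. For matrix polynomials we sum operator norms. The Bernstein coefficients of a monomial lie in $[-1,1]$, as one sees by writing $t_j$ and $1$ as the difference and the sum of $(1\pm t_j)/2$. Hence
\begin{equation}\label{eq:coef}
|b^n_\alpha(q)|\le\|q\|_* ,
\end{equation}
whatever the degree. For $q\in\Q_{n-2}$ and $y\in[-1,1]^d$, Taylor's formula reads
\begin{equation}\label{eq:taylor}
\begin{split}
q(t)&=q(y)+\nabla q(y)\cdot(t-y)+(t-y)^TQ_y(t)(t-y),\\
Q_y(t)&=\int_0^1(1-r)\,\nabla^2q\big((1-r)y+rt\big)\,dr .
\end{split}
\end{equation}
The entries of $Q_y$ lie in $\Q_{n-2}$. The norm $\|\cdot\|_*$ is submultiplicative, and $\|(1-r)y_j+rt_j\|_*\le1$. Therefore
\begin{equation}\label{eq:Qy}
\|Q_y\|_*\le\tfrac12\|\nabla^2q\|_*,\qquad
\|Q_y-\tfrac12\nabla^2q(0)\|_*\le\tfrac12\|\nabla^2q-\nabla^2q(0)\|_* .
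\end{equation}

An element of $\C$ need not come from a measure. The next lemma shows that it still obeys a Jensen inequality, and that it acts as a single peak when its variance vanishes.

\begin{lem}\label{lem:jensen}
Let $c\in\C$ and $\tau=\tau(c)$.
\begin{enumerate}
\item[(a)] $0\le\var(c)\le d\|c\|_1$.
\item[(b)] Let $\theta>0$ and $Q=\sum_\beta Q_\beta B^{n-2}_\beta$, where the $Q_\beta$ are symmetric with eigenvalues in $[2\theta,K\theta]$. Then $c[(t-y)^TQ(t)(t-y)]\ge\theta\var(c)$ for every $y\in\R^d$.
\item[(c)] $\big|c[q]-\|c\|_1q(\tau)\big|\le\|\nabla^2q\|_*\var(c)$ for every $q\in\Q_{n-2}$.
\end{enumerate}
\end{lem}
\begin{proof}
Testing \eqref{eq:cone} with the vector $(-v\cdot y,1)$ gives $c[B^{n-2}_\beta\,(v\cdot(t-y))^2]\ge0$. Consequently
\begin{equation}\label{eq:basic}
c[(t-y)^TR(t)(t-y)]\ge0
\end{equation}
whenever all coefficients $b^{n-2}_\beta(R)$ are positive definite with condition number at most $K$. We also have
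\[
c[|t-y|^2]=\var(c)+\|c\|_1|\tau-y|^2 .
\]
For the lower bound in (a), take $R=I$ and $y=\tau$. For the upper bound, take $y=0$ in the last identity and use \eqref{eq:coef}. For (b), take $R=Q-\theta I$.

For (c), put $a=\frac12\|\nabla^2q\|_*$, which we may assume is positive. By \eqref{eq:taylor}, the difference to be estimated is $c[(t-\tau)^TQ_\tau(t)(t-\tau)]$. By \eqref{eq:coef} and \eqref{eq:Qy}, the coefficients of $R=2aI\pm Q_\tau$ have eigenvalues in $[a,3a]$. Now apply \eqref{eq:basic} with both signs.
\end{proof}

\subsection{The discrete problem}
Divide $\Omega$ into finitely many closed boxes $T$, with $C^2$ diffeomorphisms $\chi_T:[-1,1]^d\to T$. On each cell choose a scalar polynomial $w_T$ that is positive on the cube and a $\Y$-valued polynomial $P_T$, both of degree at most $n-2$ in each variable. We call the kernel \emph{rational on the mesh} if they are chosen so that
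\begin{equation}\label{eq:rational}
g\circ\chi_T=P_T/w_T\qquad\text{for every }T .
\end{equation}
Three examples are relevant.
\begin{itemize}
\item Kernels whose samples are tensor-product splines on the mesh, with $w_T=1$. Cubic splines are a standard model for measured point spread functions \cite{BZ}.
\item The Gaussian $G(x)=e^{-|x|^2/2\sigma^2}$, sampled at pixels $\Delta k$ with $k\in\{0,\dots,n_0\}^d$ and normalized to unit flux. Here $g(x)_k=G(\Delta k-x)/\sum_jG(\Delta j-x)$ is rational in the variables $e^{\Delta x_i/\sigma^2}$, and we take $t_i$ affine in these.
\item All band-limited kernels, as shown in Section~\ref{sec:band}.
\end{itemize}

The unknowns are two arrays $c^{T,s}\in\C$ per cell, one for each sign $s=\pm1$. Let $N$ be the total number of coefficients, and put
\[
A_Nc=\sum_{T,s}s\,c^{T,s}[P_T],\qquad \ell(c)=\sum_{T,s}c^{T,s}[w_T].
\]
For $w_T=1$ the second expression is $\|c\|_1$. The discrete problem is
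\begin{equation}\label{eq:PN}
\min_{c^{T,s}\in\C}\ J_N(c):=\tfrac12\|A_Nc-f\|^2+\lambda\,\ell(c).
\end{equation}
For $\lambda=0$ we minimize $\ell(c)$ subject to $A_Nc=f$. From a solution we read off the measure
\begin{equation}\label{eq:decode}
\mu^N=\sum_{T,s}s\,\|c^{T,s}\|_1\,w_T(\tau_{T,s})\,\delta_{\chi_T(\tau_{T,s})},\qquad \tau_{T,s}=\tau(c^{T,s}).
\end{equation}

\begin{defn}
Problem \eqref{eq:PN} is \emph{exact} for $f$ if it has minimizers, its optimal value equals that of \eqref{eq:P}, and $\mu^N$ minimizes \eqref{eq:P} for every minimizer $c$.
\end{defn}

We also need to pass from measures to arrays. Any measure can be written as $\nu=\sum_{T,s}s\,\nu_{T,s}$, with $\nu_{T,s}\ge0$ concentrated on $T$ and $\sum\|\nu_{T,s}\|_{TV}=\|\nu\|_{TV}$. Its \emph{encoding} is defined by
\[
c^{T,s}[q]=\int(q/w_T)\circ\chi_T^{-1}\,d\nu_{T,s}.
\]
The encoding satisfies the cone constraints, and $\ell(c)=\|\nu\|_{TV}$. Under \eqref{eq:rational} it also satisfies $A_Nc=A\nu$.

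\subsection{A-posteriori test and a criterion for exactness}
Let $\mu$ have the certificate $\eta=\langle p,g\rangle$, and define
\[
q_{T,s}=w_T-s\langle p,P_T\rangle\in\Q_{n-2}.
\]
Under \eqref{eq:rational} this is the nonnegative function $w_T\,(1-s\,\eta\circ\chi_T)$. It plays the role of the optimality curve of \cite{KHB}. From \eqref{eq:cert} we obtain the discrete counterpart of \eqref{eq:bregman}:
\begin{equation}\label{eq:gap}
\begin{aligned}
J_N(c)-J(\mu)&=\tfrac12\|A_Nc-A\mu\|^2+\lambda\sum_{T,s}c^{T,s}[q_{T,s}]&&(\lambda>0),\\
\ell(c)-\|\mu\|_{TV}&=\sum_{T,s}c^{T,s}[q_{T,s}]&&(\lambda=0,\ A_Nc=f).
\end{aligned}
\end{equation}
These identities do not require \eqref{eq:rational}.

\begin{prop}\label{prop:crit}
Let the kernel be rational on the mesh, and let $\lambda\ge0$.
\begin{enumerate}
\item[(a)] If a minimizer $c$ of \eqref{eq:PN} has $\var(c^{T,s})=0$ for all $T,s$, then $\mu^N$ minimizes \eqref{eq:P}.
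\item[(b)] Suppose that $\mu$ has a certificate and that, for some $\theta>0$,
\begin{equation}\label{eq:crit}
c[q_{T,s}]\ge\theta\var(c)\qquad\text{for all }c\in\C\text{ and all }T,s .
\end{equation}
Then \eqref{eq:PN} is exact for $f$, and every minimizer passes the test in (a).
\end{enumerate}
\end{prop}
\begin{proof}
(a) By Lemma~\ref{lem:jensen}(c), each $c^{T,s}$ acts on $P_T$ and $w_T$ as a point mass at its centroid. Hence $A\mu^N=A_Nc$ and $\|\mu^N\|_{TV}\le\ell(c)$. So the objective of $\mu^N$ is at most the optimal value of \eqref{eq:PN}. By encoding, that value is at most the optimal value of \eqref{eq:P}.

(b) The right-hand sides in \eqref{eq:gap} are nonnegative, and the left-hand sides vanish at the encoding of $\mu$. The encoding is therefore a minimizer, and the two optimal values agree. At any minimizer every term $c^{T,s}[q_{T,s}]$ vanishes, hence so does every variance.
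\end{proof}

\section{Exact recovery of off-grid peaks}

\subsection{Peaks separated by the mesh}
We begin with a qualitative statement. It places no condition on the distance between the peaks relative to the kernel width.

\begin{thm}\label{thm:sep}
Let $g$ be of class $C^2$ and rational on the mesh, let $\lambda\ge0$, and let $f$ be non-degenerate. Assume that no cell contains two points of $\Xi$ at which $\eta$ has the same sign. Then \eqref{eq:PN} is exact for $f$ for all sufficiently large $n$ and $K$.
\end{thm}
\begin{proof}
We verify \eqref{eq:crit} for each of the finitely many polynomials $q=q_{T,s}$. For a fixed polynomial $q$,
\begin{equation}\label{eq:elev}
\max_\alpha|b^n_\alpha(q)-q(t_\alpha)|\to0\qquad\text{as }n\to\infty .
\end{equation}
Indeed, in one variable the coefficients of $((1+t)/2)^k$ are $\binom\alpha k/\binom nk=(\alpha/n)^k+O(1/n)$.

If $q$ has no zero in the cube, its coefficients are eventually bounded below by a positive constant. Then Lemma~\ref{lem:jensen}(a) gives \eqref{eq:crit}.

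Otherwise $q$ has exactly one zero $y$. Since $\chi_T(y)$ is interior to $\Omega$, condition \eqref{eq:growth} and the chain rule give $\nabla q(y)=0$ and $\nabla^2q(y)\succ0$. By \eqref{eq:taylor}, for every $a\in\R$ we have $q=(t-y)^TQ(t)(t-y)$ with
\[
Q=Q_y+aE,\qquad E(t)=|t-y|^2I-(t-y)(t-y)^T\succeq0 .
\]
If $v$ is a unit vector with $v^TE(t)v=0$, then $t=y$ or $v$ is parallel to $t-y$. In both cases $v^TQ_y(t)v>0$. So $v^TE(t)v$ is positive on the compact set of pairs $(t,v)$ where $v^TQ_y(t)v\le0$. For large $a$ we thus have $3\theta I\preceq Q\preceq\theta'I$ on the cube, with $\theta,\theta'>0$. By \eqref{eq:elev}, Lemma~\ref{lem:jensen}(b) applies once $n$ is large and $K\ge1+\theta'/\theta$.
\end{proof}

The separation by the mesh cannot be dropped. Let $d=1$ and $\lambda>0$, and suppose that $\mu$ has two peaks of sign $s$ in the interior of $T$. Its encoding $c^{T,s}$ is then interior to $\C$. Since $q_{T,s}\ne0$, a small perturbation makes \eqref{eq:gap} negative, for every $n$.

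\subsection{Band-limited kernels}\label{sec:band}
We now fix all parameters before seeing the data. The cells are $T=x_T+\sigma h[-1,1]^d$, where $h\le\frac12$ and $1/(2\sigma h)$ is an integer. The charts and weights are
\[
\chi_T(t)=X_T(ht),\qquad X_T(u)=x_T+\sigma\big(\psi(u_1),\dots,\psi(u_d)\big),\qquad w_T(t)=W(ht).
\]
Let $\Omega_\sigma=\{x+z:x\in\Omega,\ z\in\mathbb C^d,\ |z|_\infty<2\sigma\}$. We treat two settings together.

\emph{Band-limited setting.} Here $\Omega$ is the torus, and every function $\langle y,g\rangle$ is a trigonometric polynomial with frequencies $|k|_\infty\le f_c$, where $f_c\ge1$ is an integer. We speak of the \emph{ideal low-pass filter} if all real trigonometric polynomials of this degree occur. Put $m=(2f_c+1)^d$ and
\[
\sigma=\frac1{2\pi f_c},\qquad b=\frac{\tan(h/2f_c)}h,\qquad \psi(u)=2f_c\arctan(bu),\qquad W(u)=\prod_{j=1}^d(1+b^2u_j^2)^{f_c}.
\]
In one variable,
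\[
(1+b^2u^2)^{f_c}e^{2\pi ik\sigma\psi(u)}=(1+ibu)^{f_c+k}(1-ibu)^{f_c-k}.
\]
So $P_T=w_T\,g\circ\chi_T$ has degree at most $2f_c$ in each variable, and the kernel is rational on the mesh. We take $n=2f_c+2$.

\emph{Analytic setting.} Here $g$ extends holomorphically to $\Omega_\sigma$, with $\|g\|\le\Gamma$ there. We take $\psi(u)=u$, $W=1$ and any $n\ge4$. The polynomial $P_T$ is the part of the Taylor series of $g\circ\chi_T$ at $0$ that has degree at most $n-2$ in each variable.

In the first setting $1\le2f_cb\le1.03$. In both settings we therefore have $\psi(0)=0$, $\psi(\pm h)=\pm h$, and
\begin{equation}\label{eq:chart}
\begin{gathered}
|\psi|<2\ \text{on the unit disc},\qquad \psi'\ge\tfrac12\ \text{on }(-1,1),\\
|W|\le e^d\ \text{on the unit polydisc},\qquad W\ge1\ \text{at real points}.
\end{gathered}
\end{equation}

On a small cell, $q_{T,s}$ is either positive or strongly convex. The next lemma says that the cone $\C$ detects both cases, with a cell size that does not depend on the degree.

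\begin{lem}\label{lem:local}
For all $d$ and $M\ge1$ there are $c_0\in(0,\frac12]$ and $C_0\ge3$ with the following property. In either setting, let $f$ be $\kappa$-non-degenerate with $|\eta|\le M$ on $\Omega_\sigma$, and assume
\begin{equation}\label{eq:mesh}
h\le c_0\kappa^{3/2},\qquad K\ge C_0/\kappa .
\end{equation}
Put $\theta=\kappa h^2/32$. Put $\epsilon=0$ in the band-limited setting and $\epsilon=C_0h^{n-1}$ in the analytic setting. Then, for all $T,s$, we have $|q_{T,s}-w_T(1-s\,\eta\circ\chi_T)|\le\epsilon$ on the cube, and
\[
c[q_{T,s}]\ge\theta\var(c)-\epsilon\|c\|_1\qquad\text{for all }c\in\C .
\]
\end{lem}

The proof is given in Appendix~\ref{app:local}.

\begin{thm}\label{thm:band}
For every band-limited kernel and every $\kappa\in(0,1]$, one can choose $h$ and $V$, depending only on $d$, $f_c$ and $\kappa$, such that \eqref{eq:PN} is exact for all $\lambda\ge0$ and all $\kappa$-non-degenerate data. The number of unknowns and the number of cones are at most $C_d\,\kappa^{-2d}m^2$.
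\end{thm}
\begin{proof}
The maximum principle, applied in one variable at a time, gives $|\eta(x+iy)|\le e^{2\pi f_c|y|_1}$ for every certificate. So we may take $M=e^{2d}$. Choose an admissible $h$ between $\frac12c_0\kappa^{3/2}$ and $c_0\kappa^{3/2}$. Take $V$ from Lemma~\ref{lem:dir} with $K=C_0/\kappa$. Lemma~\ref{lem:local} gives \eqref{eq:crit}, and Proposition~\ref{prop:crit} gives exactness.

There are $(\pi f_c/h)^d\le C_d\kappa^{-3d/2}m$ cells. Each carries $2(n+1)^d\le2^{d+1}m$ unknowns and $2(n-1)^d|V|\le C_d\kappa^{-(d-1)/2}m$ cones.
\end{proof}

\section{Recoveries for analytic kernels and separated peaks}

\subsection{Exponential convergence}
For a Gaussian observed on all of $\R^d$, the vectors $g(x)$ span an infinite-dimensional space. No finite matrix $A_N$ can then produce the image of every single peak. The error can nevertheless be made exponentially small.

\begin{thm}\label{thm:analytic}
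Consider the analytic setting with $\lambda>0$. Let $f$ be $\kappa$-non-degenerate, with minimizer $\mu$ and with $|\eta|\le M$ on $\Omega_\sigma$. Assume \eqref{eq:mesh}. Then for every $n\ge4$ and every minimizer of \eqref{eq:PN},
\[
\tfrac12\|A(\mu^N-\mu)\|^2+\lambda\kappa\int\min\Big\{1,\frac{\dist(x,\Xi)^2}{\sigma^2}\Big\}\,d|\mu^N|
\ \le\ J(\mu^N)-J(\mu)\ \le\ Ch^{n-1}.
\]
Here $C$ is a polynomial in $\Gamma$, $\|f\|$, $1/\lambda$ and $1/\kappa$ whose coefficients depend only on $d$ and $M$.
\end{thm}
\begin{proof}
The first inequality follows from \eqref{eq:bregman} and \eqref{eq:growth}. For the second, Cauchy's estimates give
\[
\|g\circ\chi_T-P_T\|\le\delta:=C_d\Gamma h^{n-1}\ \text{on the cube},\qquad
\|\nabla^2\langle y,P_T\rangle\|_*\le C_d\Gamma h^2\ \text{for }\|y\|\le1 .
\]
Let $c$ be a minimizer; one exists because $\ell(c)=\|c\|_1$. Comparison with zero shows that $\|c\|_1$ and $\|\mu\|_{TV}$ are at most $R=\|f\|^2/2\lambda$, and that $\|A_Nc-f\|\le\|f\|$.

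Apply \eqref{eq:gap} to the encoding of $\mu$. Since $1-s\eta$ vanishes on the support of $\mu_{T,s}$, the first assertion of Lemma~\ref{lem:local} and the minimality of $c$ give
\[
J_N(c)-J(\mu)\le E_1:=\tfrac12\delta^2R^2+\lambda\epsilon R .
\]
Now apply \eqref{eq:gap} to $c$ and use the second assertion of the lemma. This yields
\[
\theta\sum_{T,s}\var(c^{T,s})\le E_1/\lambda+\epsilon R\le2E_1/\lambda .
\]
By Lemma~\ref{lem:jensen}(c) and $h^2/\theta=32/\kappa$,
\[
\|A_Nc-A\mu^N\|\le E_2:=\delta R+64\,C_d\Gamma E_1/(\kappa\lambda).
\]
Since $\|\mu^N\|_{TV}\le\|c\|_1$, we conclude that $J(\mu^N)-J(\mu)\le E_1+\|f\|E_2+\frac12E_2^2$.
\end{proof}

A bound $M$ always exists, since $|\eta|\le\Gamma\|p\|$. With the mesh fixed, $N=2(2\sigma h)^{-d}(n+1)^d$. The error is therefore exponentially small in $N^{1/d}$, whereas the usual guarantee for Dirac masses on a uniform grid is of order $N^{-2/d}$.

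\subsection{Separated peaks}\label{sec:separated}
We next check the hypotheses for signals of the form \eqref{eq:signal}. The argument is of a familiar kind \cite{CFG,DP1,PKP}. We include it to have constants that are independent of $L$.

Call a real even function $H$ with $H(0)=1$ \emph{localized} if it extends holomorphically to $|\operatorname{Im}z|_\infty<3\sigma$ and satisfies
\[
|H(z)|\le C_H(1+|\operatorname{Re}z|/\sigma)^{-d-1},\qquad 1-|H(x)|\ge2\kappa_H\min\{1,|x|^2/\sigma^2\}\quad(x\text{ real})
\]
for some $C_H,\kappa_H>0$. On the torus, $H$ is periodic and $|x|$ denotes the distance to $\mathbb Z^d$. The Gaussian is localized.

\begin{prop}\label{prop:separated}
Let the peaks of $\mu_0$ be at mutual distance at least $D\sigma$ and, on the cube, at distance at least $2\sigma$ from the boundary.
\begin{enumerate}
\item[(a)] Consider the ideal low-pass filter with $f_c\ge d+1$, $\lambda=0$ and $f=A\mu_0$. There are $D$ and $\kappa$, depending only on $d$, such that $\mu_0$ is the unique minimizer of \eqref{eq:P} and $f$ is $\kappa$-non-degenerate.
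\item[(b)] In either setting of Section~\ref{sec:band}, let $\langle g(x),g(y)\rangle=H(x-y)$ with $H$ localized. Let $\lambda>0$ and $f=A\mu_0+e$, where
\[
\min_l|\gamma_l|\ge2\lambda,\qquad |\langle e,g\rangle|\le\varepsilon_0\lambda\ \text{on }\Omega_\sigma .
\]
There are $D$, $\varepsilon_0>0$ and $M$, depending only on $d$, $C_H$ and $\kappa_H$, such that the following holds. The minimizer of \eqref{eq:P} is unique and has exactly $L$ peaks, one within $\sigma$ of each $\xi_l$. The data are $\kappa_H$-non-degenerate, and $|\eta|\le M$ on $\Omega_\sigma$.
\end{enumerate}
\end{prop}

The proof is given in Appendix~\ref{app:separated}. For these data, the cells in Theorems~\ref{thm:band} and~\ref{thm:analytic} can be a fixed fraction of $\sigma$, regardless of the number of peaks.

\section{The size of an exact formulation}
We now show that no other choice of variables or constraints improves the order $m^2$. A \emph{conic formulation} consists of a finite-dimensional real vector space $Z$, linear maps $B:Z\to\Y$ and $\ell:Z\to\R$, and finitely many linear maps $S_i$ from $Z$ to the symmetric $k_i\times k_i$ matrices. It defines the cone $Z_+=\{z:S_i(z)\succeq0\text{ for all }i\}$ and the regularizer
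\[
\mathcal R(y)=\inf\{\ell(z):z\in Z_+,\ Bz=y\}.
\]
Blocks with $k_i=1$ are linear inequalities, and blocks with $k_i=2$ are three-dimensional second-order cones. A second-order cone of dimension $k>3$ can be written with $k-2$ such blocks. The definition thus includes the $\ell_1$ problem on any grid, the methods of \cite{ETS,PP}, and \eqref{eq:PN}.

The formulation \emph{reproduces} $\mu$ if $\mathcal R(A\mu)=\|\mu\|_{TV}$ and the infimum is attained. This requirement concerns only the optimal value. It assumes nothing about how the peaks are read off.

\begin{thm}\label{thm:lower}
Let $g$ be real analytic. Let $U_1,\dots,U_L\subset\Omega$ have positive measure, and let $\xi_0\in\Omega$ lie outside their union. Suppose that a conic formulation reproduces $\pm\delta_x$ for all $x\in\Omega$, and reproduces $\sum_{l=1}^L\delta_{\xi_l}-\delta_{\xi_0}$ for all choices of $\xi_l\in U_l$. Then
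\[
\sum_{i:\,k_i\ge2}k_i^3\ \ge\ L(L+1).
\]
\end{thm}

The proof is given in Appendix~\ref{app:lower}. It shows that a block of size $k$ can follow the movement of at most $k$ peaks. On the other hand, analyticity forces the certificate near one peak to carry information about all the others. Each peak therefore needs blocks with more than $L$ entries in total.

\begin{cor}\label{cor:main}
Consider the ideal low-pass filter on the $d$-dimensional torus, with $m=(2f_c+1)^d$.
\begin{enumerate}
\item[(a)] There are constants $D_d$ and $C_d$ such that the following holds for $f_c\ge d+1$. One fixed problem \eqref{eq:PN}, with $\lambda=0$ and at most $C_dm^2$ cones, reproduces every signal \eqref{eq:signal} with separation at least $D_d/f_c$. Each of its minimizers for $f=A\mu_0$ gives $\mu^N=\mu_0$.
\item[(b)] Let $D>0$ and $f_c\ge4D$. A conic formulation with all $k_i\le2$ that reproduces every signal with separation at least $D/f_c$ has at least $c_{d,D}\,m^2$ blocks of size two, where $c_{d,D}>0$.
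\end{enumerate}
\end{cor}
\begin{proof}
Part (a) combines Theorem~\ref{thm:band} with Proposition~\ref{prop:separated}(a). For (b), take a regular lattice with $L+1=\lfloor f_c/2D\rfloor^d\ge2$ points. Let $\xi_0$ be one of them, and let the $U_l$ be the balls of radius $D/2f_c$ around the others. Theorem~\ref{thm:lower} gives at least $(L+1)^2/16$ blocks of size two, and $L+1\ge m/(12D)^d$.
\end{proof}

The lower bound also applies for $\lambda>0$. Suppose that $\mu$ minimizes \eqref{eq:P}, and that $\frac12\|Bz-f\|^2+\lambda\ell(z)$ has a minimizer $z$ over $Z_+$ with $Bz=A\mu$. The first-order conditions give $\ell\ge\langle p,B\,\cdot\rangle$ on $Z_+$, with equality at $z$. Since $\langle p,A\mu\rangle=\|\mu\|_{TV}$, the formulation reproduces $\mu$. Every $\mu_0$ in Proposition~\ref{prop:separated}(a), with its certificate $\langle p,g\rangle$, is the minimizer for the $\kappa$-non-degenerate data $A\mu_0+\lambda p$. So for the ideal low-pass filter and small fixed $\kappa$, the order $m^2$ in Theorem~\ref{thm:band} is optimal for every $\lambda$.

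\section{Discussion and future prospects}
The exactness proofs use the data only through the certificate. They therefore extend to other convex differentiable data terms, for which the first line of \eqref{eq:gap} becomes an inequality without the quadratic term.

The results are restricted to real amplitudes and to contact points in the interior of $\Omega$. The margin $\kappa$ tends to zero when peaks collide, and our bound on the size then grows like a power of $1/\kappa$. Adaptive refinement as in \cite{KHB} remains useful in that regime, and the cell variances are natural indicators of where to refine.

We have not optimized the constants or the dependence on $\kappa$, and we report no numerical experiments. Our bounds count unknowns and cones. The matrix $A_N$ is dense in general, so the running time relative to existing solvers remains to be studied.

\section{Conclusions}
Local cone constraints on the grid coefficients turn the approximate read-off of peak positions into an exact one. For band-limited kernels and data with a fixed non-degeneracy margin, a single second-order cone program solves the continuum problem in any dimension. Its size is quadratic in the number of Fourier coefficients, and for the ideal low-pass filter this order is optimal. For analytic kernels, positive regularization and non-degenerate data, the same construction converges exponentially on a fixed mesh.

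\appendices

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}
Fix $T$ and $s$, write $q=q_{T,s}$, and put
\[
\varphi(u)=W(u)\big(1-s\,\eta(X_T(u))\big)=\sum_\alpha\varphi_\alpha u^\alpha .
\]
By \eqref{eq:chart}, $\varphi$ is holomorphic on the unit polydisc and $|\varphi_\alpha|\le e^d(1+M)$. In the band-limited setting $q(t)=\varphi(ht)$. In the analytic setting $q$ is a truncation of the series of $\varphi(ht)$ that keeps all terms of total degree at most two.

Summing the series and using Cauchy's estimates, we find $C_1\ge1$, depending only on $d$ and $M$, such that
\begin{gather*}
\sum_{|\alpha|\ge2}|\varphi_\alpha|h^{|\alpha|}\le C_1h^2,\qquad
\sum_{|\alpha|_\infty\ge n-1}|\varphi_\alpha|h^{|\alpha|}\le C_1h^{n-1},\qquad
\|\nabla^2q-\nabla^2q(0)\|_*\le C_1h^3,\\
\|\nabla^2\varphi(0)\|\le C_1,\qquad
\|\nabla^2\varphi(u)-\nabla^2\varphi(0)\|\le C_1|u|_\infty\ \ \big(|u|_\infty\le\tfrac12\big),\qquad
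\sigma|\nabla\eta|\le C_1\ \text{on }\Omega .
\end{gather*}
Set $C_0=32C_1$. The second bound proves the first assertion of the lemma. In particular $q\ge-\epsilon$ on the cube.

Put $\rho=\kappa/(16C_1)$. Choose $c_0$ so that \eqref{eq:mesh} implies
\[
4dC_1h^2\le\kappa\rho^2 .
\]
Then also $h\le\rho$. Let $\Xi_s=\{\xi\in\Xi:\eta(\xi)=s\}$.

\emph{Case 1: $\dist(T,\Xi_s)\ge\rho\sigma$.} Let $x\in T$. If $\dist(x,\Xi)\ge\rho\sigma$, then $1-s\eta(x)\ge\kappa\rho^2$ by \eqref{eq:growth}. Otherwise $x$ is within $\rho\sigma$ of a point where $\eta=-s$, and $1-s\eta(x)\ge2-C_1\rho\ge1$. Since $W\ge1$, we obtain $\varphi(ht)\ge\kappa\rho^2$ on the cube.

Let $q_1$ be the affine part of $q$. Then $|\varphi(ht)-q_1(t)|\le C_1h^2$ on the cube, and $\|q-q_1\|_*\le C_1h^2$. By \eqref{eq:coef},
\[
b^n_\alpha(q)\ge q_1(t_\alpha)-C_1h^2\ge\kappa\rho^2-2C_1h^2\ge d\theta .
\]
Lemma~\ref{lem:jensen}(a) now gives $c[q]\ge d\theta\|c\|_1\ge\theta\var(c)$.

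\emph{Case 2: some $\xi\in\Xi_s$ has $\dist(\xi,T)<\rho\sigma$.} Then $|\xi-x_T|_\infty\le2\rho\sigma$. By \eqref{eq:chart}, $\xi=X_T(u_0)$ for a real $u_0$ with $|u_0|_\infty\le4\rho\le\frac14$. The function $1-s\eta$ and its gradient vanish at $\xi$. By \eqref{eq:growth}, its Hessian there is at least $2\kappa\sigma^{-2}I$. The chain rule and \eqref{eq:chart} give $\nabla^2\varphi(u_0)\succeq\frac\kappa2I$, and hence $\nabla^2\varphi(0)\succeq\frac\kappa4I$.

The matrix $\frac12\nabla^2q(0)=\frac12h^2\nabla^2\varphi(0)$ thus has eigenvalues in $[\kappa h^2/8,\,C_1h^2/2]$. Let $c\in\C$ and $\tau=\tau(c)$. By \eqref{eq:coef} and \eqref{eq:Qy}, the Bernstein coefficients of $Q_\tau$ of degree $n-2$ differ from this matrix by at most $C_1h^3/2\le\kappa h^2/32$. Their eigenvalues therefore lie in
\[
[\kappa h^2/16,\ C_1h^2]\subset[2\theta,K\theta].
\]
Apply $c$ to \eqref{eq:taylor} with $y=\tau$. The linear term vanishes, and Lemma~\ref{lem:jensen}(b) gives
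\[
c[q]\ge\|c\|_1q(\tau)+\theta\var(c)\ge\theta\var(c)-\epsilon\|c\|_1 .
\]
Because the expansion is taken at the centroid, it does not matter whether $\xi$ lies inside $T$, on its boundary or just outside it.\qed

\section{Proof of Proposition~\ref{prop:separated}}\label{app:separated}
\emph{A localized trigonometric polynomial.} For part (a), put $k=\lfloor f_c/(d+1)\rfloor+1\ge2$ and
\[
F(x)=\Big(\frac{\sin\pi kx}{k\sin\pi x}\Big)^2=\frac1{k^2}\sum_{i,j=1}^k\cos\big(2\pi(i-j)x\big),\qquad H(x)=\prod_{j=1}^dF(x_j)^{d+1}.
\]
The degree of $H$ is at most $f_c$, and $k\sigma$ lies between two positive constants that depend only on $d$. The two expressions for $F$ give $|F(z)|\le C\min\{1,(k|\operatorname{Re}z|)^{-2}\}$ for $|\operatorname{Im}z|<3\sigma$. The second gives $1-F(x)\ge k^2x^2$ for $|x|\le1/2k$. The first gives $F(x)\le\frac12$ for $1/2k\le|x|\le\frac12$. So $H$ is localized, with constants depending only on $d$.

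\emph{Construction of the certificate.} We treat (a) and (b) together, in units where $\sigma=1$. Implied constants depend only on $d$, $C_H$ and $\kappa_H$. By Cauchy's estimates, the derivatives of $H$ up to order three decay like $H$ on $|\operatorname{Im}z|_\infty<2$. Put $\zeta=0$ in (a) and $\zeta=\langle e,g\rangle/\lambda$ in (b).

Let $s_l=\operatorname{sign}\gamma_l$, and let $r\le\frac12$ be small. For $\alpha_l\in\R$ and $\beta_l\in\R^d$ with $|\alpha_l|,|\beta_l|\le r$, define
\[
a_l=\gamma_l-\lambda(s_l+\alpha_l),\qquad \omega_l=\lambda/a_l,\qquad x_l=\xi_l+\omega_l\beta_l,\qquad \mu=\sum_la_l\delta_{x_l}.
\]
Then $a_l$ has sign $s_l$, $0\le s_l\omega_l\le2$ and $|x_l-\xi_l|\le2r$. Put
\begin{equation}\label{eq:ansatz}
\eta(x)=\zeta(x)+\sum_l\Big[(s_l+\alpha_l)H(x-\xi_l)+\int_0^1\beta_l\cdot\nabla H(x-\xi_l-u\,\omega_l\beta_l)\,du\Big].
\end{equation}
In (a), $\mu=\mu_0$ and $\eta$ is a trigonometric polynomial of degree at most $f_c$, hence of the form $\langle p,g\rangle$. In (b), the integral equals $(H(x-\xi_l)-H(x-x_l))/\omega_l$, and therefore $\lambda\eta=\langle f-A\mu,g\rangle$.

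Let $\Omega_l$ be the Voronoi cell of $\xi_l$. For $D\ge4$ it contains the unit ball around $x_l$. If $x\in\Omega_l$, all other peaks are at distance at least $D/2$ from $x$, and $O((R/D)^d)$ of them lie within distance $R$. The terms of \eqref{eq:ansatz} with index other than $l$, together with $\zeta$, are therefore $O(1/D+\varepsilon_0)$ in $C^2(\Omega_l)$. The same count shows that $|\eta|=O(1)$ on $\Omega_\sigma$, which provides $M$.

Take $1/D=\varepsilon_0=r^2$. Since $\nabla H(0)=0$, Taylor expansion gives
\[
\eta(x_l)=s_l+\alpha_l+O(r^2),\qquad \nabla\eta(x_l)=(1+s_l\omega_l)\nabla^2H(0)\beta_l+O(r^2).
\]
Here $-\nabla^2H(0)\succeq4\kappa_HI$. The continuous map
\[
(\alpha_l,\beta_l)_l\mapsto\Big(\alpha_l+s_l-\eta(x_l),\ \ \beta_l-\frac{\nabla^2H(0)^{-1}\nabla\eta(x_l)}{1+s_l\omega_l}\Big)_l
\]
thus has components of size $O(r^2)$. For small $r$ it has a fixed point by Brouwer's theorem. At the fixed point, $\eta(x_l)=s_l$ and $\nabla\eta(x_l)=0$ for all $l$.

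\emph{Non-degeneracy and uniqueness.} The function $\eta-s_lH(\cdot-x_l)$ is $O(r)$ in $C^2(\Omega_l)$, and it vanishes with its gradient at $x_l$. For small $r$ its absolute value on $\Omega_l$ is therefore at most $\kappa_H\min\{1,|x-x_l|^2\}$. Hence
\[
1-|\eta(x)|\ge\kappa_H\min\{1,|x-x_l|^2\}\qquad\text{on }\Omega_l .
\]
So $\eta$ is a certificate for $\mu$, and \eqref{eq:growth} holds with $\Xi=\{x_1,\dots,x_L\}$.

Any other minimizer is concentrated on $\Xi$ and has the same image under $A$. Each function $H(\cdot-x_j)$ has the form $\langle y,g\rangle$. The difference of the two amplitude vectors therefore lies in the kernel of the matrix $(H(x_l-x_j))_{j,l}$. This matrix is strictly diagonally dominant for small $r$, so the minimizer is unique.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The fact that a block of size $k$ is controlled by $k$ of the points is also central in \cite{Averkov,Saunderson}. In place of their Ramsey argument we use resampling, in the manner of the sampling lemma of \cite{GW}, together with the following observation.

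\smallskip
$(\ast)$ \emph{Let $\mathcal F$ be a space of real analytic functions on $\Omega$ with $\dim\mathcal F\le q$. Let $y_1,\dots,y_q$ be independent random points with absolutely continuous laws. Then almost surely no nonzero element of $\mathcal F$ vanishes at all $y_j$.}
\smallskip

Indeed, a nonzero analytic function vanishes only on a null set. Each new point therefore almost surely lowers the dimension of the subspace that vanishes at the earlier points, until that subspace is zero.

\emph{Step 1: certificates.} The span $\Y_0$ of $g(\Omega)$ lies in the range of $B$, so it is finite-dimensional. Replace $Z$ by $B^{-1}(\Y_0)$. Since $\mathcal R(\pm g(x))=1$, we have $\mathcal R<+\infty$ on $\Y_0$. The inequality $1\le\mathcal R(y)+\mathcal R(g(x)-y)$ excludes the value $-\infty$. So $\mathcal R$ is a finite sublinear function on $\Y_0$, and it has a subgradient at every point.

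Let $z(x)$ be the element of least Euclidean norm of the nonempty closed convex set
\[
\{z\in Z_+:Bz=g(x),\ \ell(z)=1\}.
\]
It is a semialgebraic function of $g(x)$, hence measurable in $x$.

For $\xi=(\xi_1,\dots,\xi_L)\in\prod_lU_l$, let $p$ be a subgradient of $\mathcal R$ at $\sum_lg(\xi_l)-g(\xi_0)$. Then $\langle p,\cdot\rangle\le\mathcal R$, with equality at that point, where the value is $L+1$. Hence $\eta=\langle p,g\rangle$ satisfies $|\eta|\le1$, $\eta(\xi_l)=1$ and $\eta(\xi_0)=-1$. The linear functional $\Lambda=\ell-\langle p,B\,\cdot\rangle$ is nonnegative on $Z_+$. The function
\[
\varphi_\xi(x):=\Lambda(z(x))=1-\eta(x)
\]
vanishes at $\xi_1,\dots,\xi_L$ but not at $\xi_0$. It belongs to the finite-dimensional space $\mathcal F$ spanned by $1$ and the functions $\langle y,g\rangle$.

\emph{Step 2: the blocks that contribute at a point.} Write $N_i(x)=\ker S_i(z(x))$, and let $z^*=\sum_lz(\xi_l)$. Let $\Pi_i$ be the orthogonal projection onto
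\[
\ker S_i(z^*)=\bigcap_{l=1}^LN_i(\xi_l).
\]
If $S_i(z)\Pi_i=0$ for all $i$, then $z^*\pm\varepsilon z\in Z_+$ for small $\varepsilon>0$. Since $\Lambda(z^*)=0$, this forces $\Lambda(z)=0$. By linear algebra there are matrices $Y_i$, depending on $\xi$, such that $\Lambda(z)=\sum_i\tr(Y_iS_i(z)\Pi_i)$ on $Z$. Thus
\begin{equation}\label{eq:blocks}
\varphi_\xi(x)=\sum_{i\in I(\xi,x)}\tr\big(\Pi_iY_iS_i(z(x))\big),\qquad
I(\xi,x)=\Big\{i:\bigcap_{l}N_i(\xi_l)\not\subset N_i(x)\Big\}.
\end{equation}

Shrink each $U_l$ to a subset of positive measure on which $N_i(x)$ is constant for every block of size one. Such blocks then never belong to $I(\xi,x)$ for $x\in U_l$. From now on the $\xi_l$ are independent and uniformly distributed on the $U_l$.

\emph{Step 3: each peak needs many blocks.} Fix $l$, and let $x$ be uniform on $U_l$ and independent of $\xi$. We claim that almost surely
\begin{equation}\label{eq:many}
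\sum_{i\in I(\xi,x)}k_i^2\ge L+1 .
\end{equation}
Otherwise there is a set $I$ with $\sum_{i\in I}k_i^2\le L$ and $\mathbb P(I(\xi,x)=I)>0$. Let $x_1,\dots,x_q$ be independent copies of $x$, where $q=\dim\mathcal F$. Conditioning on $\xi$ shows that, with positive probability, $I(\xi,x_j)=I$ for all $j$. By Fubini's theorem and $(\ast)$, we can fix $x_1,\dots,x_q$ with two properties. Evaluation at these points is injective on $\mathcal F$, and the set
\[
\mathcal E=\{\xi:I(\xi,x_j)=I\text{ for all }j\}
\]
has positive probability.

For $\xi\in\mathcal E$, formula \eqref{eq:blocks} expresses $(\varphi_\xi(x_j))_j$ as a linear combination of the vectors $(S_i(z(x_j))_{ab})_j$, where $i\in I$ and $1\le a,b\le k_i$. There are at most $L$ of these vectors, and they do not depend on $\xi$. So all $\varphi_\xi$ with $\xi\in\mathcal E$ lie in one subspace $\mathcal F'\subset\mathcal F$ of dimension at most $L$. But $\varphi_\xi$ is nonzero and vanishes at $\xi_1,\dots,\xi_L$. This contradicts $(\ast)$ for $\mathcal F'$ and proves \eqref{eq:many}.

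\emph{Step 4: each block serves few peaks.} Call $l$ \emph{essential} for block $i$ if
\[
\bigcap_{j\ne l}N_i(\xi_j)\not\subset N_i(\xi_l).
\]
An intersection of subspaces of $\R^{k_i}$ is already the intersection of at most $k_i$ of them, and an index outside such a subfamily is not essential. So at most $k_i$ indices are essential for block $i$.

Let $x$ be as in Step 3. If $i\in I(\xi,x)$, then $l$ is essential for $i$ in the configuration obtained by replacing $\xi_l$ with $x$. That configuration has the same law as $\xi$. Taking expectations in \eqref{eq:many} and summing over $l$, we obtain
\[
L(L+1)\le\sum_{i:\,k_i\ge2}k_i^2\sum_{l=1}^L\mathbb P(l\text{ is essential for }i)\le\sum_{i:\,k_i\ge2}k_i^3 .
\]
This proves the theorem.\qed

\end{document}
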